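# Towards Lifelong Model Editing without Key-Value Invariance: A Sharp Threshold for Simulating the Ideal Editor

Claude

*Autonomous unpublished manuscript*

## Abstract

A lifelong model editor should end close to the ideal editor, which receives all edits at once. Guo et al. (2025) prove that their method, `SimIE`, does so with relative error at most $\lambda/(\sigma_{\min}^2+\lambda)$, provided that earlier edits never change the keys and values of later ones. Subsequent batch-equivalence results keep this invariance assumption. This paper allows the values to react to earlier edits with a gain $\rho$ and determines the resulting worst-case error exactly. With $\rho_*=\big(1+\sqrt{(\sigma_{\max}^2+\lambda)/(\sigma_{\min}^2+\lambda)}\big)^{-1}$, the error is at most $\lambda/(\sigma_{\min}^2+\lambda)+2\rho/(\rho_*-\rho)$ for $\rho<\rho_*$, whatever the number of edits and the dimension. For $\rho>\rho_*$, it can grow exponentially, even with nearly orthogonal keys. We extend the threshold to multiple layers with drifting, rank-deficient keys, and identify three phases at fixed width. We also show that no arbitrarily accurate editor working only on the deployed model has a better threshold. With access to the initial model, we recover the original $\mathcal O(\lambda)$ rate for multi-layer editors with coupled layers.

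## 1. Introduction

Large language models store knowledge that must be corrected over time. **Model editing** makes such corrections through small parameter updates (Meng et al., 2022; 2023), and **lifelong model editing** makes them sequentially. Guo et al. (2025) connect the two settings through `SimIE`, a recursion that wraps a standard editor. Their main theorem bounds its distance to the **ideal editor** under two assumptions: over-parameterization and key-value invariance.

Invariance is the harder assumption to remove. Guo et al. (2025, Theorems 4.2 and 4.3) give first-order bounds in terms of given key and value perturbations. In sequential editing, however, the algorithm creates these perturbations: past edits change the current target, which changes future edits. Later recursions reproduce a batch solution exactly, but only for fixed key-value pairs (Wang et al., 2026; Liu et al., 2026a). Meanwhile, feedback between values and weights has been identified as a cause of model collapse (Liu et al., 2026b). This raises the question:

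*How strongly may edits depend on their predecessors before simulating the ideal editor fails?*

Our contributions are the following:

1. We determine the worst-case error of `SimIE` for every feedback gain. Gain zero recovers the guarantee of Guo et al. (2025), and the error is bounded exactly below an explicit threshold (Section 3.2).
2. We prove a non-asymptotic multi-layer bound that needs neither assumption. We also obtain the $\mathcal O(\lambda)$ rate for over-parameterized editing with coupled layers, which existing batch-equivalence results exclude (Section 3.3).
3. We analyze the behavior above the threshold: 1) the error can grow exponentially; 2) at fixed width, a second transition occurs at gain $1/2$; 3) the trade-off between optimality and stability binds every editor that works only on the deployed model (Section 4).

The sufficiency of the threshold adapts classical energy arguments for recursive least squares (Hassibi & Kailath, 2001; Rupp & Sayed, 1996). The main technical step is the converse. We construct key sequences showing that a single energy inequality is the only constraint on the worst case.

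## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm, and $\operatorname{spr}$ for the spectral radius. The first $t$ columns of $K$ form $K_{:t}$. As in Guo et al. (2025), each example has one key per layer.

**Ideal editor.** Let $W_0\in\mathbb R^{d_2\times d_1}$ be a linear layer and $\mathcal A$ a standard editor. On the *initial* model, example $t$ has key $k_t$, and $\mathcal A$ proposes an update $\Delta W_t^0$. Put $b_t=\Delta W_t^0k_t$, $K=[k_1\mid\cdots\mid k_T]$ and $B=[b_1\mid\cdots\mid b_T]$. We call these the *nominal* data. The ideal editor and its regularized version are
$$S^0=BK^\dagger,\qquad S^\lambda=BK^\top(KK^\top+\lambda I)^{-1},\qquad \lambda>0.$$

**`SimIE`.** At time $t$, $\mathcal A$ runs on the *deployed* weights $W_0+S_{t-1}$, yielding a key $\tilde k_t$ and an update $\Delta W_t$. Put $\tilde b_t=(S_{t-1}+\Delta W_t)\tilde k_t$, and call $\tilde K,\tilde B$ the *observed* data. Starting from $S_0=0$ and $P_0=\lambda I$, `SimIE` computes
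$$P_t=P_{t-1}+\tilde k_t\tilde k_t^\top,\qquad S_t=S_{t-1}+(\tilde b_t-S_{t-1}\tilde k_t)\tilde k_t^\top P_t^{-1}.\tag{1}$$

**Known guarantee.** Over-parameterization means $\operatorname{rank}K=T$, and key-value invariance gives $(\tilde K,\tilde B)=(K,B)$. Under both, Theorem 3.6 of Guo et al. (2025) states that
$$\frac{\lambda}{\sigma_{\max}^2+\lambda}\le\frac{\|S_T-S^0\|}{\|S^0\|}\le\frac{\lambda}{\sigma_{\min}^2+\lambda},\tag{2}$$
where $\sigma_{\min}$ and $\sigma_{\max}$ are the extreme singular values of $K$.

## 3. Simulating Ideal Editor under Feedback

Section 3.1 replaces invariance by a quantitative parameter. Section 3.2 determines the error for one layer, and Section 3.3 treats several layers.

### 3.1. Feedback gain

Earlier edits reach example $t$ through the vector that they add to the layer's output. We call this vector the **leak**:
$$p_t=S_{t-1}\tilde k_t.$$
If only one layer is edited, its input is unchanged, so $\tilde k_t=k_t$.

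**Definition 3.1** (Feedback gain). A single-layer edit stream has gain $\rho\ge0$ if $\|\tilde b_t-b_t\|\le\rho\|p_t\|$ for every $t$.

Invariance is the case $\rho=0$. Any editor whose target value is a $\rho$-Lipschitz function of the current value $Wk_t$ has gain $\rho$. An example is
$$\Delta W_t=\big(b_t-(1-\rho_t)(W-W_0)k_t\big)k_t^\top/\|k_t\|^2,\qquad|\rho_t|\le\rho,\tag{3}$$
for which $\tilde b_t=b_t+\rho_tp_t$. When $0\le\rho_t<1$, this rank-one edit closes a fraction $1-\rho_t$ of the gap to a fixed target. All our single-layer lower bounds use editors of this form.

For bounds $0\le\sigma_-\le\sigma_+$ on the keys, define
$$a=\sigma_-^2+\lambda,\quad c=\sigma_+^2+\lambda,\quad\varepsilon=\frac\lambda a,\quad g=1+\sqrt{\frac ca},\quad\rho_*=\frac1g,\quad s=\frac\rho{\rho_*}.\tag{4}$$

### 3.2. The exact worst-case error

Let $\mathcal E(\rho)$ be the supremum of $\|S_T-S^0\|/\|S^0\|$ over all $T,d_1,d_2$ and all streams of gain $\rho$ with $B\neq0$ and $\sigma_-^2I\preceq K^\top K\preceq\sigma_+^2I$.

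**Theorem 3.2.** *Let $0<\sigma_-<\sigma_+$. Then $\mathcal E(\rho)$ is finite if and only if $\rho<\rho_*$, in which case*
$$\max\Big\{\frac{s+\varepsilon}{1+s},\frac{s-\varepsilon}{1-s}\Big\}\le\mathcal E(\rho)\le\frac{\lambda}{\sigma_-^2+\lambda}+\frac{2\rho}{\rho_*-\rho}.\tag{5}$$
*Moreover, for every $\rho\ge0$,*
$$\mathcal E(\rho)=\sup\left\{\frac{\|\tilde y\Sigma H^{-1}-y\Sigma^{-1}\|}{\|y\Sigma^{-1}\|}\ :\ \|\tilde y-y\|\le\rho\big(\|\tilde y\|+\sqrt c\,\|\tilde yH^{-1/2}\|\big)\right\},\tag{6}$$
*where $y\ne0$ and $\tilde y$ are row vectors in $\mathbb R^5$, $\Sigma$ is diagonal with entries in $[\sigma_-,\sigma_+]$, and $H=\Sigma^2+\lambda I$.*

The proof is in Appendix B.3. At $\rho=0$, both sides of Equation (5) equal the upper bound in Equation (2). For $0<\rho<\rho_*$, their ratio tends to $2$ as $\lambda\to0$ with $s$ fixed. Equation (6) closes the remaining gap by reducing all horizons, dimensions and editors to a program in fifteen scalar variables.

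The threshold stays below $1/2$ however close $\sigma_+/\sigma_-$ is to $1$. Exactly orthogonal keys produce no leak at all, so near-orthogonality does not inherit their stability.

### 3.3. Editing on multiple layers

With $L$ edited layers, leaks also perturb keys. Suppose that nonnegative $L\times L$ matrices $\varrho,\eta$ and nonnegative numbers $\xi_{t,l},\zeta_{t,l}$ satisfy
$$\|\tilde b_t^{(l)}-b_t^{(l)}\|\le\sum_m\varrho_{lm}\|p_t^{(m)}\|+\xi_{t,l},\qquad\|\tilde k_t^{(l)}-k_t^{(l)}\|\le\sum_m\eta_{lm}\|p_t^{(m)}\|+\zeta_{t,l}.\tag{7}$$
The additive terms cover perturbations of any other origin. In layer $l$, let $\|\tilde k_t\|\le\sigma_{+,l}$ and $\tilde K^\top\tilde K\succeq\sigma_{-,l}^2I$. The choice $\sigma_{-,l}=0$ is allowed and imposes no rank condition.

Define $a_l,g_l$ by Equation (4), and put $\Gamma=\operatorname{diag}(g_l)$. Define vectors $\beta,\xi,\zeta\in\mathbb R^L$ by $\beta_l=\|B^{(l)}\|$, $\xi_l=(\sum_t\xi_{t,l}^2)^{1/2}$ and $\zeta_l=(\sum_t\zeta_{t,l}^2)^{1/2}$.

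**Theorem 3.3.** *Suppose that $\operatorname{spr}(\Gamma\varrho)<1$, and let $q=(I-\Gamma\varrho)^{-1}\Gamma(\beta+\xi)$. In every layer $l$,*
$$\|S_T-S^0\|\le\frac{\lambda\|S^0\|}{\sigma_r^2+\lambda}+\frac{(\varrho q+\xi)_l}{\sqrt{a_l}}+\Big(\frac{\|S^\lambda\|_{\rm op}}{\sqrt{a_l}}+\frac{\|S^\lambda K-B\|_{\rm op}}\lambda\Big)(\eta q+\zeta)_l,$$
*where $\sigma_r$ is the smallest nonzero singular value of $K$. The last two terms alone bound $\|S_T-S^\lambda\|$.*

The key couplings $\eta$ need not be small. The case $\varrho=\eta=0$ is the setting of the perturbation bounds of Guo et al. (2025). There, Theorem 3.3 removes their factor $\sqrt{d_1}$ and holds for perturbations of any size.

**Coupled layers.** Editors such as MEMIT (Meng et al., 2023) recompute the data of each layer after editing the layers below it. Example $t$ then has the pair $\Psi_t^{(l)}(z^{(1)},\dots,z^{(l-1)})$ in layer $l$, where $z^{(m)}$ is the vector added to the output of layer $m$ of the initial model. Suppose that both components of $\Psi_t^{(l)}$ are $\Lambda$-Lipschitz for the norm $\sum_m\|z^{(m)}\|$.

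The *coupled ideal editor* handles $l=1,\dots,L$ in order, using all examples:
$$(k_t,b_t)=\Psi_t^{(l)}(z_t^{(1)},\dots,z_t^{(l-1)}),\qquad S^0=BK^\dagger,\qquad z_t^{(l)}=S^0k_t.$$
The *anchored sweep* sees each example once, but keeps the initial model in order to evaluate $\Psi$. At time $t$, for $l=1,\dots,L$, it sets $(\tilde k_t,\tilde b_t)=\Psi_t^{(l)}(\tilde z_t^{(1)},\dots,\tilde z_t^{(l-1)})$, applies Equation (1), and passes on $\tilde z_t^{(l)}=S_t\tilde k_t$.

**Theorem 3.4.** *Suppose that $K^\top K\succeq\sigma_-^2I$ and $\tilde K^\top\tilde K\succeq\sigma_-^2I$ in every layer, with $\sigma_->0$. For every $\Lambda$, the anchored sweep satisfies, in layer $l$,*
$$\|S_T-S^0\|\le\frac{\lambda}{\sigma_-^2+\lambda}\Big(\|S^0\|+\frac{\Lambda(1+2\|S^0\|_{\rm op})}{\sigma_-}\sum_{m<l}(1+2\Lambda)^{l-1-m}\|B^{(m)}\|\Big).$$
*If $\sigma_{\min}(K)>\sigma_-$ in every layer, the condition on $\tilde K$ holds for all sufficiently small $\lambda$.*

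Thus the rate in Equation (2) survives arbitrarily strong coupling between layers. Both theorems are proved in Appendix B.4.

## 4. Beyond the Threshold

Sections 4.1 and 4.2 study `SimIE` above the threshold, with and without over-parameterization. Section 4.3 considers other editors.

### 4.1. Divergence under over-parameterization

**Theorem 4.1.** *Let $\sigma_{-,l}<\sigma_{+,l}$ for every $l$, and suppose that $\operatorname{spr}(\Gamma\varrho)>1$. There is an infinite stream with the following properties.*

1. *The keys are invariant and linearly independent. In layer $l$, the first $T$ keys lie in $\mathbb R^T$ and have singular values in $[\sigma_{-,l},\sigma_{+,l}]$.*
2. *The nominal values are square-summable, and $\tilde b_t^{(l)}=b_t^{(l)}+\theta^{-1}\sum_m\varrho_{lm}p_t^{(m)}$ for a constant $\theta>1$.*
3. *For some layer and some $\alpha>0$, $\|S_T-S^0\|/\|S^0\|\ge e^{\alpha T}$ for all large $T$.*

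Hence the spectral condition in Theorem 3.3 is sharp for every coupling matrix, even against constant linear feedback. Lemma C.2 of Guo et al. (2025) argues that a perturbation is not amplified when later pairs are held fixed. That conclusion fails once later pairs react.

### 4.2. Three phases without over-parameterization

Now fix the width $d_1=d$, let $T$ be unlimited, and assume only $\|k_t\|\le\sigma_+$. Then $\sigma_-=0$ and $\rho_*=(1+\sqrt{1+\sigma_+^2/\lambda})^{-1}$. Since $S^0$ may vanish while $B\ne0$, we measure the effect of feedback on the outputs. Let $\mathcal F_d(\rho)$ be the supremum of $\|(S_T-S^\lambda)K\|/\|B\|$ over all such streams of gain $\rho$.

**Theorem 4.2.** *With implicit constants depending only on $\rho,\lambda,\sigma_+$:*

1. *If $\rho<\rho_*$, then $\mathcal F_d(\rho)\le\rho/(\rho_*-\rho)$ for every $d$.*
2. *If $\rho_*<\rho<1/2$, then $\mathcal F_d(\rho)$ is finite, and $\mathcal F_d(\rho)=e^{\Theta(d)}$ as $d\to\infty$.*
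3. *If $\rho\ge1/2$, then $\mathcal F_d(\rho)=\infty$ for every $d\geq1$.*

In the middle phase, only the finite width stops the amplification.

### 4.3. Trade-off for every in-place editor

An **in-place editor** is any deterministic rule that maps the first $t$ observed pairs to a shift $\hat S_t$. Its memory and running time are unrestricted, but $\mathcal A$ is called once per example, on the deployed model. The leak in Definition 3.1 is therefore $\hat S_{t-1}k_t$.

Fix $0<\sigma_-<\sigma_+$, put $\kappa=\sigma_+/\sigma_-$, and consider streams with $\sigma_-^2I\preceq K^\top K\preceq\sigma_+^2I$. The editor is **$\epsilon_0$-accurate** if $\|\hat S_T-S^0\|\le\epsilon_0\|S^0\|$ on every *invariant* stream of this kind, of any length.

**Theorem 4.3.**

1. *If $\rho>1/(1+\kappa)$, there are $\epsilon_0,\alpha>0$ such that, for all large $T$, every $\epsilon_0$-accurate in-place editor has relative error at least $e^{\alpha T}$ on some stream of length $T$ and gain $\rho$.*
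2. *If $\kappa\ge32$ and $\rho\kappa\ge176$, then for every even $T$, every $\frac12$-accurate in-place editor has relative error at least $2^T/23-1$ on some such stream.*

As $\lambda\to0$, `SimIE` becomes arbitrarily accurate and $\rho_*$ decreases to $1/(1+\kappa)$. By part 1, this limit is optimal among all in-place editors.

Part 2 quantifies the trade-off for bounded keys. For $\rho<1/2$, `SimIE` is in the first phase of Theorem 4.2 exactly when
$$\lambda>\rho^2\sigma_+^2/(1-2\rho).$$
Conversely, any in-place editor that obeys the upper bound in Equation (2) is $\frac12$-accurate for $\sigma_-=\sqrt\lambda$. It can therefore diverge whenever $\lambda\le(\rho\sigma_+/176)^2$. For $\rho\le1/4$, the scale $\lambda\asymp\rho^2\sigma_+^2$ is thus both necessary and sufficient.

## 5. Conclusion

This paper extends the guarantee for simulating the ideal editor to edits that react to their predecessors. The worst-case error is determined exactly and is bounded precisely below an explicit feedback threshold. At high accuracy, no in-place editor improves on this threshold. Access to the initial model restores the original rate, even when layers are coupled.

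## Impact Statement

This work is theoretical. Its unstable streams may be useful for stress-testing editors, and they indicate that the source and order of edit requests deserve scrutiny.

## A. Additional discussions

### A.1. Related work

**Lifelong model editing.** Wang et al. (2026) derive a recursive least-squares editor with deviation bounds in terms of the supplied pairs. Liu et al. (2026a) prove batch equivalence for fixed pairs and bound the weights when residuals are bounded. They note that the residual bound can itself scale with the weights, and that their equivalence does not cover coupled layers. Theorems 3.2 and 3.4 address these two issues. Liu et al. (2026b) derive approximately exponential norm growth for rank-one editing from empirical scaling relations. Evaluating edits on the initial model appears in Guo et al. (2025, Remark D.1) and Liu et al. (2026a), and the layer order of our sweep is that of MEMIT.

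**Least squares with feedback.** Hassibi & Kailath (2001) bound the energy gain from disturbances to prediction errors of recursive least squares. Equation (9) is a variant of their upper bound. Rupp & Sayed (1996) combine energy relations with the small-gain theorem, and the constant $1/2$ is familiar from positive-real conditions (Ljung, 1977). Hardt (2026) studies repeated least squares with labels that depend on the deployed predictor. To our knowledge, the exact formula (6), the sharp threshold for a prescribed range of singular values, and Theorem 4.3 are new.

**Triangular factorization.** A matrix near the identity can have a Cholesky factor far from the identity. This classical phenomenon comes from the unboundedness of triangular truncation and the discontinuity of spectral factorization (Kwapień & Pełczyński, 1970; Anderson, 1985). Lemma B.3 uses it to realize an arbitrary rotation within a prescribed spectral window.

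### A.2. Limitations

Our results concern the worst case. We report no experiments and do not estimate the gains of practical editors, which may well exceed the threshold. The exponent in Theorem 4.1 can be very small for nearly orthogonal keys. Theorem 3.4 requires over-parameterization, and its constant is exponential in the number of edited layers. We leave open the boundary cases $\operatorname{spr}(\Gamma\varrho)=1$ for several layers and $\rho=\rho_*$ at fixed width.

## B. Further details on Section 3

### B.1. Two basic estimates

Let $M=\tilde K^\top\tilde K+\lambda I=U^\top U$, where $U$ is upper triangular with positive diagonal part $D$. Let $Q$ and $Z$ have columns $p_t$ and $S_t\tilde k_t$, respectively.

**Lemma B.1.** *We have $S_T=\tilde BM^{-1}\tilde K^\top$ and*
$$Q=\tilde B-\tilde BU^{-1}D,\qquad Z=\tilde B-\lambda\tilde BU^{-1}D^{-1}.\tag{8}$$
*If $\tilde K^\top\tilde K\succeq\sigma_-^2I$, then $\|Z-\tilde B\|\le\varepsilon\|\tilde B\|$. If also $\|\tilde k_t\|\le\sigma_+$ for all $t$, then*
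$$\|Q\|\le\|\tilde B\|+\sqrt c\,\|\tilde BM^{-1/2}\|\le g\|\tilde B\|.\tag{9}$$

*Proof.* Let $M_t,U_t$ be the leading $t\times t$ blocks, and let $e_t$ be a standard basis vector. Equation (1) gives $S_tP_t=S_{t-1}P_{t-1}+\tilde b_t\tilde k_t^\top$. Hence
$$S_t=\tilde B_{:t}\tilde K_{:t}^\top P_t^{-1}=\tilde B_{:t}M_t^{-1}\tilde K_{:t}^\top.$$

Let $u$ be the part of column $t$ of $U$ above the diagonal. Then $\tilde K_{:t-1}^\top\tilde k_t=U_{t-1}^\top u$, so $p_t=\tilde B_{:t-1}U_{t-1}^{-1}u$. Column $t$ of $U^{-1}D$ consists of $-U_{t-1}^{-1}u$, then $1$, then zeros. This proves the formula for $Q$.

Next, $S_t\tilde k_t=\tilde B_{:t}M_t^{-1}(M_t-\lambda I)e_t$ and $M_t^{-1}e_t=U_t^{-1}e_t/U_{tt}$. This proves the formula for $Z$.

The inequalities follow from $\|\tilde BU^{-1}\|=\|\tilde BM^{-1/2}\|$, from $1/U_{tt}\le\|U^{-1}\|_{\rm op}\le a^{-1/2}$, and from $U_{tt}^2\le M_{tt}\le c$. □

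For linearly independent keys, the same calculation gives Equation (8) at $\lambda=0$, with $S_t=\tilde B_{:t}\tilde K_{:t}^\dagger$.

The next lemma uses a regularized form of the decomposition of Wedin (1973).

**Lemma B.2.** *Let $\delta K=\tilde K-K$ and $\delta B=\tilde B-B$. If $\tilde K^\top\tilde K\succeq\sigma_-^2I$, then*
$$\|S_T-S^\lambda\|\le\frac{\|\delta B\|}{\sqrt a}+\Big(\frac{\|S^\lambda\|_{\rm op}}{\sqrt a}+\frac{\|S^\lambda K-B\|_{\rm op}}\lambda\Big)\|\delta K\|.$$

*Proof.* Put $G=K^\top K+\lambda I$, $J=G^{-1}K^\top$ and $\tilde J=\tilde K^\top P_T^{-1}$. Then
$$G(\tilde J-J)P_T=G\tilde K^\top-K^\top P_T=-K^\top\delta K\,\tilde K^\top+\lambda\,\delta K^\top.$$
Since $S_T=\tilde B\tilde J$, $S^\lambda=BJ$ and $\lambda BG^{-1}=B-S^\lambda K$, we obtain
$$S_T-S^\lambda=(\delta B-S^\lambda\delta K)\tilde J+(B-S^\lambda K)\,\delta K^\top P_T^{-1}.$$
Finally, $\|P_T^{-1}\|_{\rm op}\le1/\lambda$ and $\tilde J\tilde J^\top=M^{-1}(M-\lambda I)M^{-1}\preceq a^{-1}I$. □

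### B.2. Construction of extremal keys

In this subsection $\sigma_-<\sigma_+$, and $\lambda=0$ is allowed if $\sigma_->0$. For a matrix power series $F(z)=\sum_{i\ge0}F_iz^i$, let $\mathcal T_m(F)=(F_{j-i})_{0\le i,j<m}$, where $F_i=0$ for $i<0$.

**Lemma B.3.** *Let $c'\in(a,c)$, let $O\in SO(n)$, and let $H$ be a symmetric $n\times n$ matrix with spectrum in $(a,c)$. For every $r<1$ sufficiently close to $1$ and each $w\in\{r,1\}$, there are a power series $F$ with real $n\times n$ coefficients and keys $k_t\in\operatorname{span}(e_1,\dots,e_t)$, $t\geq1$, such that:*

1. *$F$ and $F^{-1}$ are analytic on $|z|<1/r$, with $F(0)=\sqrt{c'}I$ and $F(w)=OH^{1/2}$.*
2. *For the first $mn$ keys, $U=\mathcal T_m(F)$.*
3. *For every prefix, the spectrum of $M$ lies in a fixed compact subinterval of $(a,c)$.*

*Proof.* Write $O=e^X$ with $X$ real and skew-symmetric. Put
$$Y=\tfrac12\log(H/c'),\qquad\Phi(u)=\sqrt{c'}\,e^{uX}e^{uY}.$$
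Both $\Phi$ and $\Phi^{-1}$ are entire. For $u\in[0,1]$, the squared singular values of $\Phi(u)$ are $(c')^{1-u}h^u\in(a,c)$, where $h$ runs over the eigenvalues of $H$. By compactness, there are $\tau>0$ and $[a_1,c_1]\subset(a,c)$ such that the squared singular values lie in $[a_1,c_1]$ throughout the rectangle
$$\mathcal R=[-\tau,1+\tau]+\mathrm i[-\tau,\tau].$$

Let $\ell=-\log(1-rw)$ and $\phi(z)=-\ell^{-1}\log(1-rz)$. Then $\phi(0)=0$ and $\phi(w)=1$. For $|z|\le1$, we have $1-r\le|1-rz|\le2$ and $|\arg(1-rz)|\le\pi/2$. Also $1-rw\le2(1-r)$. Therefore
$$-\frac{\log2}\ell\le\operatorname{Re}\phi(z)\le1+\frac{\log2}\ell,\qquad|\operatorname{Im}\phi(z)|\le\frac\pi{2\ell}.$$
As $r\to1$, $\ell\to\infty$, so $\phi$ eventually maps the closed unit disc into $\mathcal R$. The function $F=\Phi\circ\phi$ satisfies item 1.

The matrix $\mathcal T_m(F)$ is upper triangular with all diagonal entries $\sqrt{c'}$, and its inverse is $\mathcal T_m(F^{-1})$. Parseval's identity bounds the spectral norm of a block Toeplitz matrix by the maximum of its symbol on the unit circle. Thus $\|\mathcal T_m(F)\|_{\rm op}^2\le c_1$ and $\|\mathcal T_m(F)^{-1}\|_{\rm op}^2\le1/a_1$.

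Since $a_1>\lambda$, the matrices $\mathcal T_m(F)^\top\mathcal T_m(F)-\lambda I$ are positive definite. Each is a leading principal submatrix of the next, so their upper Cholesky factors are nested. Take the keys to be the columns of these factors. This gives item 2, and item 3 follows by eigenvalue interlacing. □

For these keys, put $N(z)=I-\sqrt{c'}F(z)^{-1}=\sum_iN_iz^i$. By item 1, the coefficients $F_i$ and $N_i$ decay geometrically. Split $\tilde B$ and $Q$ into blocks of $n$ columns, indexed from $0$. Equation (8) becomes
$$Q_j=\sum_{i=0}^j\tilde B_{j-i}N_i.\tag{10}$$

**Lemma B.4.** *Let $2<\gamma<g$. For every $r<1$ sufficiently close to $1$, there are keys as in Lemma B.3 for which the scalar observed values $\omega_t=r^{-\lfloor(t-1)/2\rfloor}$ produce leaks $p_t=\gamma\omega_t+u_t$ with $\sum_tu_t^2<\infty$.*

*Proof.* Choose $h,c'\in(a,c)$ with $1+\sqrt{c'/h}=\gamma$. Apply Lemma B.3 with $n=2$, $O=-I$, $H=hI$ and $w=r$. Then $N(r)=\gamma I$, and Equation (10) gives
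$$Q_j=\gamma r^{-j}(1,1)-(1,1)\sum_{i>j}r^{i-j}N_i.$$
The last term decays geometrically in $j$. □

### B.3. Proof of Theorem 3.2

Let $\mathcal V$ denote the right side of Equation (6). Put $f_0(x)=(x-\lambda)^{-1/2}$ and $f_1(x)=\sqrt{x-\lambda}/x$, which are continuous on $[a,c]$. The objective in Equation (6) is $\|\tilde yf_1(H)-yf_0(H)\|/\|yf_0(H)\|$. By the polar decomposition of $K$,
$$\frac{\|S_T-S^0\|}{\|S^0\|}=\frac{\|\tilde Bf_1(M)-Bf_0(M)\|}{\|Bf_0(M)\|}.\tag{11}$$

**Step 1: $\mathcal E\le\mathcal V$.** Definition 3.1 gives $\|\tilde B-B\|\le\rho\|Q\|$. Express the rows of $B$ and $\tilde B$ in an orthonormal eigenbasis of $M$, and concatenate them into $y$ and $\tilde y$. By Equations (9) and (11), this is a feasible point of the program in dimension $d_2T$, and its objective is the relative error.

The program involves five squared norms. Each is a sum over coordinates of terms that are homogeneous of degree two in $(y_i,\tilde y_i)$. By Carathéodory's theorem for cones in $\mathbb R^5$, five suitably rescaled coordinates reproduce all five sums.

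**Step 2: $\mathcal E\ge\mathcal V$.** If $\rho=0$, then $\mathcal V=\varepsilon$, which a single key of norm $\sigma_-$ attains. Let $\rho>0$ and take a feasible point. Necessarily $\tilde y\ne0$.

Moving $y$ slightly toward $\tilde y$ makes the constraint strict. We may then move the spectrum of $H$ slightly into $(a,c)$ and choose $c'\in(a,c)$ such that $\delta=\tilde y-y$ satisfies
$$\|\delta\|<\rho\big(\|\tilde y\|+\sqrt{c'}\|\tilde yH^{-1/2}\|\big).$$
These changes affect the objective arbitrarily little.

Choose $O\in SO(5)$ so that $\tilde yH^{-1/2}O^{-1}$ is a negative multiple of $\tilde y$. Then
$$v=\tilde y-\sqrt{c'}\,\tilde yH^{-1/2}O^{-1}\qquad\text{satisfies}\qquad\|\delta\|<\rho\|v\|.$$
The symmetric matrix $\rho^2v^\top v-\delta^\top\delta$ therefore has positive trace. By the Schur–Horn theorem, its diagonal is constant in some orthonormal basis. Express all vectors and matrices in this basis. The objective is unchanged, and now $|\delta_i|<\rho|v_i|$ for every $i$.

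Apply Lemma B.3 with $w=1$, and let $\tilde B=(\tilde y,\dots,\tilde y)$ have $m$ blocks. By Equation (10), $Q_j\to\tilde yN(1)=v$. Hence there is $j_0$, independent of $m$, with $|\delta_i|\le\rho|(Q_j)_i|$ for all $i$ and all $j\ge j_0$. Let block $j$ of $B$ be $\tilde y$ for $j<j_0$ and $y$ otherwise. This stream has gain $\rho$ and is generated by Equation (3).

For a row vector $x$, write $x^{[m]}=m^{-1/2}(x,\dots,x)$. Since $\sum_i\|F_i\|<\infty$, as $m\to\infty$ we have
$$x^{[m]}U=(xF(1))^{[m]}+o(1),\qquad x^{[m]}U^\top=(xF(1)^\top)^{[m]}+o(1)$$
in norm. Because $\|U\|_{\rm op}\le\sqrt c$ and $F(1)^\top F(1)=H$, it follows that
$$x^{[m]}f(M)=(xf(H))^{[m]}+o(1)$$
for every polynomial $f$. By uniform approximation on $[a,c]$, the same holds for $f_0$ and $f_1$. Finally, $m^{-1/2}\tilde B=\tilde y^{[m]}$ and $m^{-1/2}B=y^{[m]}+o(1)$. So the ratio in Equation (11) converges to the objective.

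**Step 3: explicit bounds.** The expression $\mathcal N(x)=\|x\|+\sqrt c\|xH^{-1/2}\|$ is a norm with $\mathcal N(x)\le g\|x\|$. Since $\sqrt c\,\sigma/\sqrt{\sigma^2+\lambda}\le\sigma_+$ for $\sigma\le\sigma_+$, we also have $\mathcal N(y)\le2\sigma_+\|y\Sigma^{-1}\|$. Every feasible point thus satisfies
$$\|\delta\|\le\rho\,\mathcal N(y+\delta)\le2\rho\sigma_+\|y\Sigma^{-1}\|+s\|\delta\|.$$
The numerator in Equation (6) is at most $\varepsilon\|y\Sigma^{-1}\|+\|\delta\|/\sqrt a$. For $s<1$, the inequality $\sigma_+/\sqrt a\le g$ gives
$$\mathcal V\le\varepsilon+\frac{2s}{1-s}=\varepsilon+\frac{2\rho}{\rho_*-\rho}.$$

For the lower bounds, use one nonzero coordinate, with $\Sigma=\sigma_-$ and $\tilde y=1$. The constraint is $|1-y|\le s$, and the objective is $|1-\varepsilon-y|/|y|$. For $s<1$, the choices $y=1\pm s$ give Equation (5). For $s\ge1$, letting $y\downarrow0$ gives $\mathcal V=\infty$. □

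### B.4. Proofs of Theorems 3.3 and 3.4

**Theorem 3.3.** Let $u_l=\|Q^{(l)}\|$. Equation (7) and Minkowski's inequality give
$$\|\delta B^{(l)}\|\le(\varrho u+\xi)_l,\qquad\|\delta K^{(l)}\|\le(\eta u+\zeta)_l.$$
By Equation (9), $u\le\Gamma(\beta+\xi+\varrho u)$ entrywise. The matrix $(I-\Gamma\varrho)^{-1}=\sum_j(\Gamma\varrho)^j$ is entrywise nonnegative, so $u\le q$. Lemma B.2 now bounds $\|S_T-S^\lambda\|$.

Along a singular direction of $K$ with singular value $\sigma>0$, $S^0-S^\lambda$ equals $\lambda/(\sigma^2+\lambda)$ times $S^0$. Both matrices vanish on the orthogonal complement of the keys. The triangle inequality completes the proof. □

**Theorem 3.4.** Since $S^0K=B$, we have $z_t^{(l)}=b_t^{(l)}$. Put $E_l=\sum_{m\le l}\|Z^{(m)}-B^{(m)}\|$, with $E_0=0$. The Lipschitz property and Minkowski's inequality give
$$\|\delta B^{(l)}\|\le\Lambda E_{l-1},\qquad\|\delta K^{(l)}\|\le\Lambda E_{l-1}.$$
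By Lemma B.1,
$$E_l\le E_{l-1}+\|\delta B^{(l)}\|+\varepsilon\|\tilde B^{(l)}\|\le(1+2\Lambda)E_{l-1}+\varepsilon\|B^{(l)}\|.$$
Hence $E_{l-1}\le\varepsilon\sum_{m<l}(1+2\Lambda)^{l-1-m}\|B^{(m)}\|$.

With $G=K^\top K+\lambda I$, we have $S^\lambda=S^0KG^{-1}K^\top$ and $(B-S^\lambda K)/\lambda=S^0KG^{-1}$. So the coefficient of $\|\delta K\|$ in Lemma B.2 is at most $2\|S^0\|_{\rm op}/\sigma_-$. Adding $\|S^\lambda-S^0\|\le\varepsilon\|S^0\|$ proves the bound.

The estimate $\|\delta K^{(l)}\|=\mathcal O(\varepsilon)$ uses the condition on $\tilde K$ only in layers below $l$. The last assertion therefore follows from Weyl's inequality by induction on $l$. □

## C. Proofs of theorems in Section 4

### C.1. Proof of Theorem 4.1

By continuity, choose $\gamma_l\in(2,g_l)$ with $\theta=\operatorname{spr}(\varrho\operatorname{diag}(\gamma_l))>1$. The Perron–Frobenius theorem gives a nonzero vector $x\ge0$ with $\varrho\operatorname{diag}(\gamma_l)x=\theta x$.

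Apply Lemma B.4 in each layer with a common $r$, and set $\tilde b_t^{(l)}=x_l\omega_t$. The leaks are $p_t^{(l)}=x_l(\gamma_l\omega_t+u_t^{(l)})$. Define
$$b_t^{(l)}=\tilde b_t^{(l)}-\theta^{-1}\sum_m\varrho_{lm}p_t^{(m)}=-\theta^{-1}\sum_m\varrho_{lm}x_mu_t^{(m)}.$$
These values are square-summable. By induction on $t$, running `SimIE` with this feedback rule produces exactly the prescribed observed values.

Take a layer with $x_l>0$. Since $p_1=0$, we have $b_1^{(l)}=x_l$, so $S^0\ne0$. By Lemma B.3, the singular values of the keys stay in a compact subset of $(0,\infty)$. Thus $\|S^0\|$ is bounded in $T$, while $\|S_T\|$ is at least a positive constant times $\omega_T$. □

### C.2. Proof of Theorem 4.2

For a single layer,
$$(S_T-S^\lambda)K=\delta B\,(I-\lambda M^{-1}),\qquad\|(S_T-S^\lambda)K\|\le\|\delta B\|\le\rho\|Q\|.\tag{12}$$

**Part 1.** Equation (9) gives $\|\delta B\|\le s(\|B\|+\|\delta B\|)$, and rearranging proves the claim.

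**Part 2.** For the lower bound, take the first $d$ edits of the stream in Theorem 4.1. There $\|B\|$ is bounded, $\|\delta B\|$ grows exponentially, and the spectrum of $I-\lambda M^{-1}$ is bounded away from zero.

For the upper bound, put
$$\nu=\sigma_+^2/\lambda,\qquad h_t=k_t^\top P_{t-1}^{-1}k_t\le\nu,\qquad V_t=\operatorname{tr}(S_tP_tS_t^\top).$$
Then $\|p_t\|^2\le h_tV_{t-1}$. Lemma B.1 gives $V_t=\|\tilde B_{:t}\|^2-\lambda\|\tilde B_{:t}U_t^{-1}\|^2$. Since $\det(M_t/\lambda)=\det(P_t/\lambda)$, we have $U_{tt}^2=\lambda(1+h_t)$. Equation (8) therefore yields
$$V_t-V_{t-1}=\|\tilde b_t\|^2-\frac{\|\tilde b_t-p_t\|^2}{1+h_t}.$$

As $\rho<1/2$, we can choose $\tau>0$ with
$$2\mu:=\frac{(1-\rho)^2}{1+\tau}-\rho^2>0.$$
Put $Y_t=V_t+\mu\sum_{i\le t}\|p_i\|^2$ and $C=1+9/(4\mu)$. Call step $t$ *heavy* if $h_t>\tau$.

We have $\|\tilde b_t\|\le\|b_t\|+\rho\|p_t\|$ and $\|\tilde b_t-p_t\|\ge(1-\rho)\|p_t\|-\|b_t\|$. At a step that is not heavy, these give
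$$Y_t-Y_{t-1}\le-\mu\|p_t\|^2+3\|p_t\|\|b_t\|+\|b_t\|^2\le C\|b_t\|^2.$$
At a heavy step, $2\rho^2+\mu\le1$ gives
$$Y_t-Y_{t-1}\le\|p_t\|^2+2\|b_t\|^2\le\nu Y_{t-1}+C\|b_t\|^2.$$
If there are $n$ heavy steps, then $\mu\|Q\|^2\le Y_T\le C(1+\nu)^n\|B\|^2$.

We bound $n$ by the elliptical potential argument (Lattimore & Szepesvári, 2020, Chapter 19). Deleting the other keys only increases $h_t$ at the heavy steps. Hence, by the AM–GM inequality,
$$(1+\tau)^n\le\det\Big(I+\lambda^{-1}\sum_{t\text{ heavy}}k_tk_t^\top\Big)\le(1+n\nu/d)^d\le e^{\sqrt{n\nu d}}.$$
Thus $n\le\nu d/\log^2(1+\tau)$, and Equation (12) gives $\mathcal F_d(\rho)\le e^{\mathcal O(d)}$.

**Part 3.** Rescale the keys and $\lambda$ so that $\sigma_+=1$, and use one coordinate. Take $k_t=1$, $b_t=(t+\lambda)^{-1/2}$ and $\tilde b_t=b_t+p_t/2$. Then $x_t=(t+\lambda)S_t\ge0$ satisfies
$$x_t=\Big(1+\frac1{2(t-1+\lambda)}\Big)x_{t-1}+b_t\ge\sqrt{\frac{t+\lambda}{t-1+\lambda}}\,x_{t-1}+b_t.$$
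Dividing by $\sqrt{t+\lambda}$ and summing gives $x_T/\sqrt{T+\lambda}\ge\|B\|^2$. Hence $\|S_TK\|\ge\sqrt{T/(T+\lambda)}\,\|B\|^2$. Since $\|S^\lambda K\|\le\|B\|$ and $\|B\|\to\infty$, the ratio defining $\mathcal F_d$ is unbounded. □

### C.3. Proof of Theorem 4.3

Every observed stream could also have been an invariant stream. An $\epsilon_0$-accurate editor must therefore satisfy
$$\|\hat S_t-w_t\|\le\epsilon_0\|w_t\|,\qquad w_t=\tilde B_{:t}K_{:t}^\dagger.\tag{13}$$
Write $\hat p_t=\hat S_{t-1}k_t$.

**Part 1.** Choose $\gamma$ with $\max\{2,1/\rho\}<\gamma<1+\kappa$, and apply Lemma B.4 with $\lambda=0$. Then $\tilde b_t=\omega_t$ and $w_{t-1}k_t=\gamma\omega_t+u_t$. With $C=\sqrt{2/(1-r^2)}$, we have $\|w_{t-1}\|\le C\omega_t/\sigma_-$. Equation (13) gives
$$|\hat p_t|\ge(\gamma-\epsilon_0\kappa C)\omega_t-|u_t|.$$

Choose $\epsilon_0\in(0,1)$ with $\gamma-\epsilon_0\kappa C>1/\rho$. Then $\rho|\hat p_t|\ge\omega_t$ for all $t>t_0$, where $t_0\ge1$ does not depend on the editor. Set $b_t=\omega_t$ for $t\le t_0$ and $b_t=0$ afterwards. This stream has gain $\rho$, and $S^0$ is nonzero and bounded. Meanwhile, $\|\hat S_T\|\ge(1-\epsilon_0)\omega_T/\sigma_+$ grows exponentially.

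**Part 2.** Put $\tau=4/\kappa\le1/8$. After rescaling, $\sigma_-=\tau/2$ and $\sigma_+=2$. Take orthonormal vectors $e_0,e_1,\dots$ and $e_1',e_2',\dots$, and set
$$k_{2j-1}=e_{j-1},\qquad k_{2j}=e_{j-1}+\tau(e_j+e_j'),\qquad\tilde b_{2j-1}=4^j,\qquad\tilde b_{2j}=0.$$
The nominal values are $b_1=4$ and $b_t=0$ for $t>1$.

We first check the singular values. The triangle inequality gives $\|K\|_{\rm op}\le\sqrt2(1+\tau)\le2$. Given a row vector $y\in\mathbb R^T$, put $y_{T+1}=0$. The system $xK=y$ is solved by
$$xe_{j-1}=y_{2j-1}\quad(j\le T/2+1),\qquad xe_j'=\frac{y_{2j}-y_{2j-1}}\tau-y_{2j+1}\quad(j\le T/2).$$
This solution has $\|x\|\le(2+\sqrt2/\tau)\|y\|\le2\|y\|/\tau$. Hence $\sigma_{\min}(K)\ge\tau/2$.

The minimum-norm interpolant $w=w_{2j}$ has coordinates
$$we_{i-1}=4^i\ \ (i\le j),\qquad we_i'=-\frac{4^i}\tau-4^{i+1}\ \ (i<j),\qquad we_j=we_j'=-\frac{4^j}{2\tau}.$$
Consequently,
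$$\frac12\le\frac{\tau^2\|w_{2j}\|^2}{16^j}\le\frac12+\frac{16}{15}\Big(\tau^2+\big(\tfrac14+\tau\big)^2\Big)\le\frac23.$$
Since $k_{2j+1}=e_j$, Equation (13) with $\epsilon_0=1/2$ yields
$$|\hat p_{2j+1}|\ge\frac{1-\sqrt{2/3}}2\cdot\frac{4^j}\tau\ge\frac{4^j}{11\tau}.$$
The hypothesis is $\rho\ge44\tau$, so $\rho|\hat p_{2j+1}|\ge4^{j+1}=|\tilde b_{2j+1}-b_{2j+1}|$ for $j\ge1$. At all other steps $\tilde b_t=b_t$. The stream therefore has gain $\rho$.

Finally, $\|S^0\|\le8/\tau$ and $\|\hat S_T\|\ge\frac12\|w_T\|\ge2^T/(2\sqrt2\,\tau)$. The relative error is at least $2^T/(16\sqrt2)-1\ge2^T/23-1$. □
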